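\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathrm D}
\newcommand{\e}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\BB}{\mathcal B}
\newcommand{\DD}{\mathcal D}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\UU}{\mathcal U}
\newcommand{\dd}{\mathfrak d}
\newcommand{\Ml}{M_{\rm lin}}
\newcommand{\yl}{y^{\rm lin}}

\begin{document}
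\title[The least number of actuators for global stabilization]
{The least number of actuators for global exponential stabilization
of a class of nonautonomous semilinear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semilinear heat equations are considered in a bounded smooth or rectangular
domain of any dimension. The coefficients are bounded and time-dependent, and
the nonlinearity is a finite sum of powers of the state. It is assumed either
that all these powers are odd functions, or that the leading coefficient has
one sign and stays away from zero. The degree is arbitrary, and free solutions
may blow up. The least positive number of indicator actuators giving
exponential stabilization from all bounded initial states is proved to be the
same as for the linearized equation. The actuators can be supported in disjoint
measurable sets of arbitrarily small total volume. For initial states in a
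prescribed ball, these sets can be finite unions of boxes. The assumption on the
nonlinearity cannot be omitted: for an even power with a suitable sign-changing
coefficient, no finite family of actuators stabilizes all initial states at all
initial times. The stabilizing controls are of sampled-data type and are not
explicit.
\end{abstract}

\maketitle

\section{Introduction}
A parabolic process is usually driven by finitely many scalar inputs, and it is
natural to ask how many are needed to stabilize it. We study this question for
the system
\begin{equation}\label{sys}
 \tfrac{\partial}{\partial t}y-\nu\Delta y+ay+b\cdot\nabla y
 =f(t,x,y)+\sum_{i=1}^Mu_i(t)\Psi_i,\qquad y(s)=y_0,\qquad t>s\ge0,
\end{equation}
under homogeneous Dirichlet or Neumann boundary conditions. Here $\nu>0$, and
$\Omega\subset\R^d$, $d\ge1$, is a bounded smooth or rectangular domain. The
actuators $\Psi_i$ belong to $L^\infty(\Omega)$, and we are mainly interested in
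indicator functions $\Psi_i=1_{\omega_i}$. The nonlinearity is
\begin{equation}\label{f}
 f(t,x,\xi)=\sum_{j=1}^n\hat a_j(t,x)F_j(\xi),\qquad
 F_j(\xi)\in\{|\xi|^{r_j-1}\xi,\ |\xi|^{r_j}\},\qquad 1<r_1<\dots<r_n,
\end{equation}
with real exponents. We call $F_j$ \emph{odd} in the first case and \emph{even}
in the second. The coefficients $a$, $b$, $\hat a_j$ are bounded and measurable
in $(0,+\infty)\times\Omega$. In particular, \eqref{f} includes all polynomials
in $\xi$ with bounded coefficients and without constant or linear terms. The
\emph{linearization} of \eqref{sys} is the same system with $f=0$.

Rodrigues \cite[Thm.~2.5 and Sect.~5]{Rod} constructed an explicit feedback
which stabilizes such systems semiglobally in $H^1(\Omega)$. This applies to
rectangular domains with $d\le3$, provided $r_n<5$ if $d=3$. The number of
actuators in that construction depends on the size of the initial state, on the
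degree of the nonlinearity, and on the volume which the actuators may cover. We
show that, for a large class of nonlinearities, the least possible number
depends on none of these. We also show that, outside this class, semiglobal
stabilization can be the best possible.

\subsection{The main result}
A lower threshold $\mu_0\ge0$ for the decay rate is fixed throughout.

\begin{definition}\label{D:stab}
The family $(\Psi_1,\dots,\Psi_M)$ \emph{stabilizes} \eqref{sys} \emph{in the
ball of radius} $R>0$ if there are $C\ge1$ and $\mu>\mu_0$ with the following
property. For all $s\ge0$ and $|y_0|_{L^\infty}\le R$ there is a control $u$
such that the solution exists for all $t\ge s$, and
\begin{equation}\label{goal}
 |y(t)|_{L^\infty}+|u(t)|_{\R^M}\le Ce^{-\mu(t-s)}|y_0|_{L^\infty}.
\end{equation}
The family stabilizes \eqref{sys} \emph{globally} if this holds for every $R$,
with $\mu$ independent of $R$. The constant $C$ may depend on $R$.
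\end{definition}

For the linearization the two notions agree. Let $\Ml$ be the least positive
integer $M$ such that some $M$ indicator functions, with no restriction on their
supports, stabilize the linearization. This number is finite, see
Section~\ref{sS:local}.

\begin{assumption}\label{A:f}
Either all the $F_j$ are odd, or there is $c>0$ such that $\hat a_n\ge c$
everywhere or $\hat a_n\le-c$ everywhere.
\end{assumption}

\begin{theorem}\label{T:main}
Let Assumption~\ref{A:f} hold, and let $\delta>0$.
\begin{enumerate}
\item[(i)] There are $\Ml$ disjoint measurable subsets of $\Omega$, of total
volume less than $\delta$, whose indicator functions stabilize \eqref{sys}
globally.
\item[(ii)] For each $R>0$ there are $\Ml$ disjoint subsets of $\Omega$, each a
finite union of boxes and of total volume less than $\delta$, whose indicator
functions stabilize \eqref{sys} in the ball of radius $R$.
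\item[(iii)] If $1\le M<\Ml$, no $M$ indicator functions stabilize \eqref{sys}
in any ball.
\end{enumerate}
\end{theorem}

When $a$ and $b$ do not depend on time, $\Ml$ is the largest geometric
multiplicity of an eigenvalue of $-\nu\Delta+a+b\cdot\nabla$ with real part at
most $\mu_0$, or $1$ if there is no such eigenvalue (Corollary~\ref{C:aut}). For
example, with $\mu_0=0$, a single set $\omega$ of arbitrarily small volume
stabilizes
\[
 \tfrac{\partial}{\partial t}y=\Delta y+y^p+u(t)1_\omega
\]
globally, for any given dimension and integer $p\ge2$. For the dimensions and
exponents treated in \cite{Rod}, the actuators in (i) also give exponential decay
in $H^1(\Omega)$ for all initial states in the energy space
(Corollary~\ref{C:V}).

If all the $F_j$ are odd, Theorem~\ref{T:main} holds for arbitrary bounded
coefficients. This is false for every other choice of $F_1,\dots,F_n$.

\begin{theorem}\label{T:neg}
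Suppose that some $F_j$ is even. Then there are bounded time-dependent
coefficients for which $\Ml=1$, while no finite family in $L^\infty(\Omega)$
stabilizes \eqref{sys} globally in the sense of Definition~\ref{D:stab}.
\end{theorem}

\subsection{Comparison to previous works}
In the semiglobal results \cite{Rod,KRW}, the number of actuators is chosen
according to the radius of the ball of initial states. For the dissipative cubic
nonlinearity, a sufficiently large number of actuators gives global
stabilization \cite{AKR}. For autonomous linear systems, the least number is
determined by the Fattorini criterion, which also leads to local results for
nonlinear systems \cite{BT}.

The closest work known to us is the recent preprint \cite{NS}, on optimal numbers
of actuators and outputs for the three-dimensional Navier--Stokes equations.
There the profiles are independent of the size of the data, and large data are
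handled by generating new directions with the quadratic term. We follow the same
general plan of steering to a small ball and then stabilizing locally, for
nonautonomous reaction terms and with actuators restricted to indicator
functions. For equations with blow-up, we also mention \cite{Cubic}, which proves
small-time global controllability to trajectories for the one-dimensional cubic
heat equation with a boundary control. On the negative side, blow-up away from
the control region may be impossible to prevent \cite{FZ}. Theorem~\ref{T:neg}
is a variant of that obstruction, and its proof uses the test function method
going back to Kaplan \cite{Kap}.

The use of large, rapidly varying inputs to produce new control directions is due
to Jurdjevic and Kupka \cite{JK} and, for partial differential equations, to
Agrachev and Sarychev \cite{AS}. See \cite{GHM,Ner} for parabolic equations with
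polynomial nonlinearities, and \cite{BDP} for saturation on manifolds. That
method does not apply directly here, because the span of disjoint indicator
functions is invariant under each $F_j$. Our main observation is that a finely
divided actuator acts as different profiles at different input frequencies. A
slow input excites only its local average, while a much faster input also
excites its fine structure. By combining the two frequencies, we can trade one
scalar input for one additional scale in the shape of a single actuator. We then
pass to indicator functions by a Baire category argument, of the kind used for
differential inclusions (see, e.g., \cite{DS}).

As a by-product, we obtain Theorem~\ref{T:one} on a single generic indicator
actuator. If all the $F_j$ are odd, it prevents blow-up for all bounded
coefficients and initial states. If $F_n$ is odd and $\hat a_n$ has one sign and
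stays away from zero, it gives global approximate controllability in any
positive time.

\subsection{The price of fewer actuators}
The feedback in \cite{Rod} is explicit and cheap to compute, whereas
Theorem~\ref{T:main} is an existence result. Our control is selected on
successive time intervals, from the state at the start of each interval and with
advance knowledge of the coefficients. We give no estimate for the growth of $C$
with $R$, or for the number of boxes in (ii). The sets in (i) are irregular,
which for $f=y^2$ is partly unavoidable (Remark~\ref{R:dense}). The nonlinear
convection terms allowed in \cite{Rod} are not covered.

\subsection{Contents and general notation}
Section~\ref{S:prelim} collects facts on weak convergence and on local
stabilization. Section~\ref{S:one} treats steering by a single actuator.
Theorem~\ref{T:main} is proved in Section~\ref{S:global}. Section~\ref{S:ex}
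treats autonomous linear parts and proves Theorem~\ref{T:neg}. The proof of a
continuity lemma is deferred to the Appendix.

We set $H=L^2(\Omega)$, and $V=H^1_0(\Omega)$ or $V=H^1(\Omega)$ according to the
boundary condition. Further,
\[
 A\coloneqq-\nu\Delta+1,\qquad L\coloneqq-\nu\Delta+a+b\cdot\nabla,\qquad
 r\coloneqq r_n,
\]
and $W(I,X,Y)\coloneqq\{y\in L^2(I,X)\mid\dot y\in L^2(I,Y)\}$. The norm of any
$L^\infty$ space is written $|\cdot|_\infty$, and $|E|$ is the measure of a set
$E$. The arrow $\wto$ always denotes weak-$*$ convergence of a sequence in
$L^\infty$; such a sequence is bounded. We usually omit the arguments $(t,x)$.

\section{Preliminaries}\label{S:prelim}

\subsection{Solutions and weak convergence}
We call $G(t,x,\xi)$ \emph{admissible} if it is measurable and, for each $B>0$,
it is bounded and Lipschitz in $\xi$ for $|\xi|\le B$, uniformly in $(t,x)$. A
\emph{solution} of $\dot y+Ly=G(y)$ on $[0,T]$ is a bounded weak solution in
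$W((0,T),V,V')$. Solutions are unique and obey the comparison principle. They
exist for every $y(0)\in L^\infty(\Omega)$ if $G$ is \emph{truncated at level}
$B$, that is, if $\xi$ is replaced by $\max\{-B,\min\{\xi,B\}\}$.

For $\dot y+Ly=h$, with bounded $h$, and for $0<\tau<T$, we have the classical
estimates
\begin{gather}
 |y(t)|_\infty\le e^{t|a|_\infty}\bigl(|y(0)|_\infty+t|h|_\infty\bigr),
 \label{max}\\
 |y|_{W((0,T),V,V')}+|y|_{W((\tau,T),\D(A),H)}
 +|y|_{C^{\varkappa}([\tau,T]\times\overline\Omega)}
 \le C\bigl(|y(0)|_H+|h|_\infty\bigr).\label{reg}
\end{gather}
The constants $C$ and $\varkappa>0$ depend on $a$ and $b$ only through a bound
for their $L^\infty$ norms. These are the maximum principle, the energy
estimates, and the De Giorgi--Nash estimate \cite[Ch.~III]{LSU}. The last one
extends to the boundary by flattening and reflection.

\begin{lemma}\label{L:cont}
Let $a_k\wto a$, $b_k\wto b$, and $y_{0,k}\wto y_0$, and let $L_k$ be the
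corresponding operators. Let $G_k$ and $G$ be admissible, with bounds independent
of $k$, and let $G_k(\xi)\wto G(\xi)$ for each $\xi\in\R$. Suppose that
$\dot y+Ly=G(y)$, $y(0)=y_0$, has a solution on $[0,T]$. Then so does
$\dot y_k+L_ky_k=G_k(y_k)$, $y_k(0)=y_{0,k}$, for large $k$. These solutions are
uniformly bounded, and $y_k\to y$ uniformly on $[\tau,T]\times\overline\Omega$
for each $\tau\in(0,T)$.
\end{lemma}

The proof is in the Appendix. We also use the following standard fact, both in
space and in time.

\begin{lemma}\label{L:mix}
Let $p_1,\dots,p_m\ge0$ be measurable functions on a bounded open set, with
$\sum_ip_i\le1$. Then there are disjoint subsets $E_1^k,\dots,E_m^k$, each a
finite union of open boxes, such that $1_{E_i^k}\wto p_i$ as $k\to+\infty$.
\end{lemma}

\begin{proof}
In each dyadic cube $Q$ of side $2^{-k}$ contained in the open set, assign to
$E_i^k$ a slab of volume $\int_Qp_i$. The convergence holds against continuous
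test functions with compact support, and hence against integrable ones.
\end{proof}

\subsection{Local stabilization and the linearization}\label{sS:local}
We first recall why $\Ml$ is finite (cf.~\cite{AT}). Let $P_k$ be the orthogonal
projection in $H$ onto the dyadic step functions of generation $k$. Since
$V\subset H$ is compact, $1-P_k$ tends to zero in norm as an operator from $V$ to
$H$. Given $\lambda>0$, for large $k$ the solutions of
$\dot y+Ly=-\lambda P_ky$ thus satisfy
\[
 \tfrac{\mathrm d}{\mathrm dt}|y|_H^2
 \le-|y|_V^2+(C-2\lambda)|y|_H^2+2\lambda|(1-P_k)y|_H^2
 \le(C-2\lambda)|y|_H^2,
\]
with $C$ independent of $\lambda$ and $k$. For large $\lambda$, this gives
\eqref{goal} by \eqref{max} and \eqref{reg}.

\begin{lemma}\label{L:loc}
Let $\Psi_1,\dots,\Psi_M\in L^\infty(\Omega)$.
\begin{enumerate}
\item[(a)] If this family stabilizes \eqref{sys} in some ball, then it stabilizes
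the linearization.
\item[(b)] Suppose that it stabilizes the linearization. Then there are
$\rho>0$, $C\ge1$, $\mu>\mu_0$, and a seminorm $\|\cdot\|_*$ on
$L^\infty(\Omega)$, with the following properties. If $\Phi_k\wto0$, then
$\|\Phi_k\|_*\to0$. Every family with $\max_i\|\Psi_i'-\Psi_i\|_*<1$ achieves
\eqref{goal}, with these $C$ and $\mu$, for the linearization with arbitrary
$y_0$, and for \eqref{sys} with $|y_0|_\infty\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, let $C_0$ and $\mu_1>\mu_0$ be the constants in the assumed
estimate \eqref{goal}. Fix $T$ such that
$C_0e^{-\mu_1T}\le\vartheta\coloneqq\frac14e^{-\mu_0T}$. By iteration, it is
enough to find, for all $s$ and all $y_0$ in a fixed small ball, a control with
\begin{equation}\label{step}
 |y(s+T)|_\infty\le3\vartheta|y_0|_\infty,\qquad
 |y(t)|_\infty+|u(t)|\le(C_0+1)|y_0|_\infty\quad\text{on }[s,s+T].
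\end{equation}
For the linearization, the smallness of $y_0$ is then removed by scaling. We keep
the control given by the assumption.

Note that $|f(\xi)|\le C|\xi|^{r_1}$ for $|\xi|\le1$. By \eqref{max}, removing
$f$ changes the solution on $[s,s+T]$ by at most $C|y_0|_\infty^{r_1}$. This is
at most $\vartheta|y_0|_\infty$ for small $y_0$, which proves (a).

For (b), define $\|\Phi\|_*\coloneqq C_0M\vartheta^{-1}\sup|z(t)|_\infty$. The
supremum is over $s\ge0$, $t\in[s,s+T]$, and the solutions of
$\dot z+Lz=v(t)\Phi$, $z(s)=0$, with $|v|_\infty\le1$. Let $\Phi_k\wto0$, and take
any $s_k\ge0$ and $|v_k|_\infty\le1$. After shifting $s_k$ to $0$, we have
$v_k\Phi_k\wto0$, and the shifted coefficients converge weakly-$*$ along a
subsequence. Lemma~\ref{L:cont} on $[\tau,T]$ and \eqref{max} on $[0,\tau]$ show
that the corresponding solutions tend to zero uniformly. Hence
$\|\Phi_k\|_*\to0$.

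Replacing each $\Psi_i$ by $\Psi_i'$ changes the linear solution by at most
$\vartheta|y_0|_\infty$. Adding $f$, truncated at level $(C_0+1)|y_0|_\infty$,
changes it by at most $C|y_0|_\infty^{r_1}\le\vartheta|y_0|_\infty$ if
$|y_0|_\infty\le\rho$, where $\rho$ does not depend on the $\Psi_i'$. The
truncation is therefore inactive, and \eqref{step} follows.
\end{proof}

\section{Steering by a single actuator}\label{S:one}
In this section $F_1,\dots,F_n$ are fixed, while the coefficients vary. On an
interval $[0,T]$ we consider
\begin{equation}\label{one}
 \dot y+Ly=f(y)+h+u(t)\Psi,\qquad y(0)=y_0,\qquad u\in L^\infty((0,T),\R).
\end{equation}
We call $\dd=(a,b,\hat a_1,\dots,\hat a_n,h,y_0)$ a \emph{datum}. For
$\Gamma\ge1$, let $\DD_\Gamma$ be the set of data whose components are all
bounded by $\Gamma$. Let $\DD_\Gamma^\pm$ be the subset where
$\pm\hat a_n\ge\Gamma^{-1}$. These sets are compact and metrizable in the
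weak-$*$ topology. We write $\yl$ for the solution of \eqref{one} with $f=0$ and
$u=0$. Any assertion about $y(T)$ includes the existence of $y$ on $[0,T]$.

\begin{theorem}\label{T:one}
There is a family $\UU$ of measurable subsets of $\Omega$, which is a dense
$G_\delta$ for the distance $|\omega\triangle\omega'|$, such that the following
holds for $\Psi=1_\omega$, $\omega\in\UU$, and all $T>0$, $\e>0$, $\Gamma\ge1$.
\begin{enumerate}
\item[(i)] If all the $F_j$ are odd, then for every $\dd\in\DD_\Gamma$ there is
$u$ with $|y(T)-\yl(T)|_\infty<\e$.
\item[(ii)] If $F_n$ is odd and $\zeta\in C_c^\infty(\Omega)$, then for every
$\dd\in\DD_\Gamma^\pm$ there is $u$ with $|y(T)-\zeta|_\infty<\e$.
\item[(iii)] If $F_n$ is even, there is $R_0=R_0(\Gamma)$, independent of
$\omega$, such that for $T=2$, for coefficients as in $\DD_\Gamma^+$, for $h=0$,
and for every $y_0\in L^\infty(\Omega)$, there is $u$ with $|y(2)|_\infty<R_0$.
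\end{enumerate}
In each case $|u|_\infty$ and $|y|_\infty$ are bounded uniformly with respect to
the datum, provided in {\rm(iii)} that $y_0$ stays in a ball.
\end{theorem}

The proof is given in Section~\ref{sS:proofone}. We first allow an auxiliary
distributed input, and then remove it.

\subsection{Tasks and auxiliary inputs}
A \emph{task} consists of $T>0$, $\e>0$, a closed set $\DD\subseteq\DD_\Gamma$,
and a continuous map $\zeta\colon\DD\to C(\overline\Omega)$. If $F_n$ is even, we
require $\DD\subseteq\DD_\Gamma^+$. Together with \eqref{one} we consider
\begin{equation}\label{ext}
 \dot y+Ly=f(y)+h+u(t)\Psi+\tilde a\,g,\qquad y(0)=y_0,\qquad
 g\in L^\infty((0,T)\times\Omega),
\end{equation}
with the following conventions.
\begin{itemize}
\item If $F_n$ is odd, then $\tilde a=\hat a_n$, the sign of $g$ is free, and
$\PP\coloneqq\BB\coloneqq\{\Psi\in L^\infty(\Omega)\mid0\le\Psi\le1\}$.
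\item If $F_n$ is even, then $\tilde a(t,x)$ is any measurable function with
$\Gamma^{-1}\le\tilde a\le\Gamma$, we require $g\ge0$, and
$\PP\coloneqq\{\Psi\in L^\infty(\Omega)\mid\Psi\ge0\}$.
\end{itemize}
The allowed pairs $(\dd,\tilde a)$, with $\dd\in\DD$, form a compact metrizable
space $\widetilde\DD$. We call a set $\OO\subseteq\PP$ \emph{open} if every
sequence in $\PP$ converging weakly-$*$ to a point of $\OO$ is eventually in
$\OO$. On $\BB$ this is the weak-$*$ topology, which is compact and metrizable.

\begin{definition}
A control $(u,g)$ is \emph{successful} for $(\dd,\tilde a)$ if the solution of
\eqref{ext} satisfies $|y(T)-\zeta(\dd)|_\infty<\e$. We say that $\Psi$
\emph{solves the task with auxiliary inputs} if every element of $\widetilde\DD$
has a successful control. Let $\QQ$ be a finite family of disjoint nonempty open
subsets of $\Omega$. We say that $\Psi$ \emph{solves the task with} $\QQ$ if
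these controls can be chosen with $g=\sum_{Q\in\QQ}u_Q(t)1_Q$. When $\QQ$ is
empty, so that $g=0$, we simply say that $\Psi$ \emph{solves the task}.
\end{definition}

\begin{lemma}\label{L:rob}
Let $\Psi$ solve a task with $\QQ$. Then we can assign to each element of
$\widetilde\DD$ a successful control of the required form, taken from a finite
list, in such a way that the following holds.
\begin{enumerate}
\item[(a)] The corresponding solutions are uniformly bounded.
\item[(b)] For each $B>0$ there is $\e_1>0$ such that every assigned control
remains successful when a term $e(t,x)$ with $|e|_\infty\le B$ and
$|e|_{L^1}\le\e_1$ is added to the right-hand side of \eqref{ext}.
\end{enumerate}
Moreover, the functions in $\PP$ which solve the task with $\QQ$ form an open
set.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:cont}, each control is successful on an open subset of
$\widetilde\DD$. Finitely many of these subsets cover $\widetilde\DD$. Shrink them
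to closed subsets which still cover it, and assign the controls accordingly.

Take any sequence in $\widetilde\DD$ and any $e_k\wto0$. Along a subsequence, the
assigned control is constant and the elements converge within the corresponding
closed set. By Lemma~\ref{L:cont}, along this subsequence the control is
eventually successful in the presence of $e_k$, and the solutions are uniformly
bounded. This proves (a) and (b) by contradiction. It also proves openness: if
$\Psi_k\wto\Psi$, replacing $\Psi$ by $\Psi_k$ amounts to adding
$e_k=u(\Psi_k-\Psi)$.
\end{proof}

The next proposition is the key step.

\begin{proposition}\label{P:key}
Suppose that $\Psi\in\PP$ solves a task with auxiliary inputs. Then every open
set $\OO\subseteq\PP$ containing $\Psi$ contains a function which solves the
task.
\end{proposition}

\subsection{Auxiliary results on oscillating inputs}
The first lemma is the usual relaxation step, as in \cite{AS}.

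\begin{lemma}\label{L:vib}
Let $\Phi\in C_c^\infty(\Omega)$. For $0\le i\le m$, let $G_i$ be admissible and
$v_i,p_i\in L^\infty(0,T)$, with $p_i\ge0$ and $\sum_ip_i=1$. Suppose that
\[
 \dot z+Lz=\sum_{i=0}^mp_i\bigl(G_i(z+v_i\Phi)-v_iL\Phi\bigr),\qquad z(0)=y_0,
\]
has a solution on $[0,T]$. Then, for each $\e>0$, there are $u\in L^\infty(0,T)$
and a measurable map $\iota\colon(0,T)\to\{0,\dots,m\}$ such that the solution of
$\dot y+Ly=G_{\iota(t)}(y)+u\Phi$, $y(0)=y_0$, satisfies
$|y(T)-z(T)|_\infty<\e$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:mix} there are maps $\iota_k$ with $1_{\{\iota_k=i\}}\wto p_i$.
Choose uniformly bounded $w_k\in C_c^\infty(0,T)$ with $w_k-v_{\iota_k}\to0$ in
$L^1(0,T)$. With $\iota=\iota_k$ and $u=\dot w_k$, the substitution
$y=z_k+w_k\Phi$ gives
\[
 \dot z_k+Lz_k=G_{\iota_k}(z_k+w_k\Phi)-w_kL\Phi,\qquad z_k(0)=y_0,\qquad
 z_k(T)=y(T).
\]
Since $L\Phi$ is bounded, these right-hand sides are admissible uniformly in $k$.
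For each value of the state, they converge weakly-$*$ to the right-hand side of
the equation for $z$. We conclude by Lemma~\ref{L:cont}.
\end{proof}

We now consider actuators made of two finely mixed phases. Let
$\theta^+,\theta^-,p\in L^\infty(\Omega)$ be nonnegative, with $p\le1$ and
\begin{equation}\label{theta}
 \theta\coloneqq p\theta^++(1-p)\theta^-\in C_c^\infty(\Omega).
\end{equation}
By Lemma~\ref{L:mix} and mollification, there are sets $E_k$ and functions
$\Psi_k\in C_c^\infty(\Omega)$ such that
\begin{equation}\label{Psik}
 1_{E_k}\wto p,\qquad 0\le\Psi_k\le\max_\pm|\theta^\pm|_\infty,\qquad
 \bigl|\Psi_k-\theta^+1_{E_k}-\theta^-1_{\Omega\setminus E_k}\bigr|_{L^1}\to0.
\end{equation}
In particular, $\Psi_k\wto\theta$. Let $\dd_k\wto\dd$ be data. Their coefficients
$\hat a_{j,k}$ may be correlated with $E_k$, so we keep track of each phase
separately, assuming that
\begin{equation}\label{apm}
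 \hat a_{j,k}1_{E_k}\wto\hat a_j^+,\qquad
 \hat a_{j,k}1_{\Omega\setminus E_k}\wto\hat a_j^-,\qquad 1\le j\le n.
\end{equation}
Thus $\hat a_j^++\hat a_j^-=\hat a_j$. For $(\alpha,\beta)\in\R^2$ we define
\[
 \overline F_j(\xi,w)\coloneqq\tfrac13F_j(\xi+2w)+\tfrac23F_j(\xi-w),\qquad
 Z_{\alpha,\beta}\coloneqq\sum_\pm\hat a_n^\pm\,
 \overline F_n(\alpha\theta,\beta\theta^\pm).
\]

\begin{lemma}\label{L:two}
Assume \eqref{theta}--\eqref{apm}. For $1\le i\le m$, let
$(\alpha_i,\beta_i)\in\R^2$ and let $q_i\in L^\infty(0,T)$ be nonnegative.
Suppose that, for the datum $\dd$, the problem
\begin{equation}\label{z}
 \dot z+Lz=f(z)+h+\sum_{i=1}^mq_i(t)Z_{\alpha_i,\beta_i},\qquad z(0)=y_0,
\end{equation}
has a solution on $[0,T]$. Then, for each $\e>0$ and all large $k$, there is a
control for which the solution of \eqref{one}, with datum $\dd_k$ and actuator
$\Psi_k$, satisfies $|y(T)-z(T)|_\infty<\e$.
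\end{lemma}

\begin{proof}
Set $\overline f(\xi,w)\coloneqq\sum_j\sum_\pm\hat a_j^\pm
\overline F_j(\xi,w\theta^\pm)$, so that $\overline f(\xi,0)=f(\xi)$. We make
four approximations, each of which changes the final state by less than $\e/4$.

\emph{Step 1: large amplitude.} Let $\alpha_0=\beta_0=0$. For large $K$, set
$p_i\coloneqq K^{-r}q_i$ for $i\ge1$, and $p_0\coloneqq1-\sum_{i\ge1}p_i$. Define
\[
 G^K(\xi)\coloneqq h+\sum_{i=0}^mp_i
 \bigl(\overline f(\xi+K\alpha_i\theta,K\beta_i)-K\alpha_iL\theta\bigr).
\]
Each $\overline F_j$ is positively homogeneous of degree $r_j$. Since $r>1$ and
$r>r_j$ for $j<n$, the functions $G^K$ converge to the right-hand side of
\eqref{z} as $K\to+\infty$, uniformly for bounded $\xi$. For bounded $\xi$, the
terms with $i\ge1$ have Lipschitz constants $O(K^{-1})$. By Lemma~\ref{L:cont} we
can fix $K$ and replace \eqref{z} by $\dot z+Lz=G^K(z)$.

\emph{Step 2: slow oscillation.} We apply Lemma~\ref{L:vib} with $\Phi=\theta$,
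$v_i=K\alpha_i$, and $G_i=h+\overline f(\cdot,K\beta_i)$. This gives bounded
functions $u(t)$ and $w(t)=K\beta_{\iota(t)}$, fixed from now on, and the equation
\begin{equation}\label{slow}
 \dot z+Lz=\overline f(z,w)+h+u\theta.
\end{equation}

\emph{Step 3: fine structure.} Let $f_k$, $h_k$, $L_k$, $y_{0,k}$ correspond to
$\dd_k$, and consider
\begin{equation}\label{fine}
 \dot z+L_kz=\tfrac13f_k(z+2w\Psi_k)+\tfrac23f_k(z-w\Psi_k)+h_k+u\Psi_k,\qquad
 z(0)=y_{0,k}.
\end{equation}
By \eqref{Psik}, for fixed $\xi$ the first two terms on the right add up to
\[
 \sum_{j=1}^n\hat a_{j,k}\Bigl(1_{E_k}\overline F_j(\xi,w\theta^+)
 +1_{\Omega\setminus E_k}\overline F_j(\xi,w\theta^-)\Bigr),
\]
up to a bounded error tending to zero in $L^1$. By \eqref{apm} they converge
weakly-$*$ to $\overline f(\xi,w)$. Hence, for all large $k$, Lemma~\ref{L:cont}
allows us to replace \eqref{slow} by \eqref{fine}.

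\emph{Step 4: fast oscillation.} For each such $k$, we apply Lemma~\ref{L:vib}
with $\Phi=\Psi_k$, $(v_0,v_1)=(-w,2w)$, $(p_0,p_1)=(\frac23,\frac13)$, and
$G_0=G_1=f_k+h_k+u\Psi_k$. Since $p_0v_0+p_1v_1=0$, the averaged equation in that
lemma is exactly \eqref{fine}. The approximating equation has the form
\eqref{one}.
\end{proof}

\subsection{Proof of Proposition~\ref{P:key}}
Let $(u,g)$ be successful for an element of $\widetilde\DD$. The spatial averages
of $g$ over the dyadic partitions of $\Omega$ converge to $g$ boundedly and almost
everywhere, and they are nonnegative if $g$ is. By Lemma~\ref{L:cont}, one of
them gives a control which is successful in a neighborhood of that element. By
compactness, $\Psi$ solves the task with some dyadic partition $\QQ$.

It is therefore enough to prove the following claim, and to apply it finitely
many times.
\begin{quote}
\emph{If $\Psi\in\OO$ solves the task with a family $\QQ$, and $Q\in\QQ$, then
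some function in $\OO$ solves it with $\QQ\setminus\{Q\}$.}
\end{quote}

\emph{Step 1: smoothing the actuator.} Assign controls as in Lemma~\ref{L:rob},
and let $U$ bound all their scalar components. Let $\e_1$ be given by
Lemma~\ref{L:rob}(b) for $B\coloneqq U(2|\Psi|_\infty+2+\Gamma)$. Fix
$\delta\in(0,1)$ with $UT(1+|\Omega|+\Gamma)\delta\le\e_1$, and a nonempty compact
set $Q'\subset Q$ with $|Q\setminus Q'|\le\delta$. Since $\OO$ is open, there is
$\theta\in C_c^\infty(\Omega)\cap\OO$ such that
\[
 |\theta-\Psi|_{L^1}\le\delta,\qquad 0\le\theta\le|\Psi|_\infty+1,\qquad
 \theta_0\coloneqq\min_{Q'}\theta>0,
\]
and also $\max\theta<1$ if $F_n$ is odd. In the next step we split $\theta$ as in
\eqref{theta}, using a small parameter $\eta>0$. We also define a combination $Z$
of the functions $Z_{\alpha,\beta}$. The error terms will be uniform over all
$\hat a_n^\pm$ bounded by $\Gamma$.

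\emph{Step 2a: the case of odd $F_n$.} Consider the functions
$\phi_{\alpha,\beta}(\sigma)\coloneqq\overline F_n(\alpha,\beta\sigma)$ near
$\sigma=1$. The map $(\alpha,\sigma)\mapsto\phi_{\alpha,1}(\sigma)$ is smooth near
$(0,1)$, and
\[
 \phi_{1,0}=1,\qquad \phi_{0,1}=\tfrac{2^r-2}{3}\,\sigma^r,\qquad
 \partial_\alpha\phi_{\alpha,1}\big|_{\alpha=0}
 =\tfrac{r(2^{r-1}+2)}{3}\,\sigma^{r-1}.
\]
The Wronskian of $1,\sigma^{r-1},\sigma^r$ at $\sigma=1$ equals $r(r-1)\ne0$.
Hence, for a small fixed $\alpha>0$, the Wronskian of
$\phi_{1,0},\phi_{0,1},\phi_{\alpha,1}$ at $\sigma=1$ is nonzero. Thus some
combination $\phi=c_1\phi_{1,0}+c_2\phi_{0,1}+c_3\phi_{\alpha,1}$ satisfies
\[
 \phi(1+\tau)=\tau^2+O(|\tau|^3)\qquad\text{as }\tau\to0.
\]
We set
\[
 \gamma\coloneqq\theta^{-r/2}1_{Q'},\qquad p\coloneqq\tfrac12,\qquad
 \theta^\pm\coloneqq\theta(1\pm\eta\gamma).
\]
For small $\eta$ we have $0\le\theta^\pm\le1$. By homogeneity,
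\begin{equation}\label{Zodd}
 Z\coloneqq\eta^{-2}\bigl(c_1Z_{1,0}+c_2Z_{0,1}+c_3Z_{\alpha,1}\bigr)
 =\eta^{-2}\theta^r\sum_\pm\hat a_n^\pm\phi(1\pm\eta\gamma)
 =(\hat a_n^++\hat a_n^-)1_{Q'}+O(\eta).
\end{equation}

\emph{Step 2b: the case of even $F_n$.} For $\eta\le\frac12$ we set
\[
 p\coloneqq\eta1_{Q'},\qquad \theta^+\coloneqq\frac{\theta_0}{\eta},\qquad
 \theta^-\coloneqq\frac{\theta-\theta_01_{Q'}}{1-p}.
\]
Then \eqref{theta} holds and $0\le\theta^-\le2\theta$. Since
$Z_{0,1}=\frac{2^r+2}{3}\sum_\pm\hat a_n^\pm(\theta^\pm)^r$, we have
\begin{equation}\label{Zeven}
 Z\coloneqq\frac{3\eta^{r-1}}{(2^r+2)\theta_0^r}\,Z_{0,1}
 =\eta^{-1}\hat a_n^++O(\eta^{r-1}).
\end{equation}

\emph{Step 3: removing the input on $Q$.} Fix $\eta$ so that the error term in
\eqref{Zodd}, or in \eqref{Zeven}, is at most $\delta$ in $L^\infty$. Take $E_k$
and $\Psi_k$ as in \eqref{Psik}. Then $\Psi_k\in\PP$ and $\Psi_k\wto\theta$, so
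$\Psi_k\in\OO$ for large $k$.

Suppose that the claim is false. For each large $k$ there is then
$(\dd_k,\tilde a_k)\in\widetilde\DD$ which has no successful control for the
actuator $\Psi_k$ and the family $\QQ\setminus\{Q\}$. Along a subsequence,
$(\dd_k,\tilde a_k)\wto(\dd,\tilde a)$ and \eqref{apm} holds, with
$|\hat a_n^\pm|\le\Gamma$.

If $F_n$ is odd, let $\tilde a'\coloneqq\tilde a=\hat a_n$. If $F_n$ is even, then
$\Gamma^{-1}p\le\hat a_n^+\le\Gamma p$. In this case let
$\tilde a'\coloneqq\eta^{-1}\hat a_n^+$ on $Q'$, and $\tilde a'\coloneqq\tilde a$
elsewhere. In both cases,
\[
 (\dd,\tilde a')\in\widetilde\DD,\qquad \tilde a'=\tilde a\ \text{ outside }Q,
 \qquad |Z-\tilde a'1_{Q'}|_\infty\le\delta.
\]
Let $(u,\sum_{S\in\QQ}u_S1_S)$ be the control assigned to $(\dd,\tilde a')$, and
set $g'\coloneqq\sum_{S\ne Q}u_S1_S$. Consider
\begin{equation}\label{zlim}
 \dot z+Lz=f(z)+(h+u\theta+\tilde ag')+u_QZ,\qquad z(0)=y_0.
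\end{equation}
This is \eqref{ext} for $(\dd,\tilde a')$ and its assigned control, with the
additional term
\[
 e=u(\theta-\Psi)+u_Q(Z-\tilde a'1_Q).
\]
By our choices, $|e|_\infty\le B$ and $|e|_{L^1}\le\e_1$. Hence
$|z(T)-\zeta(\dd)|_\infty<\e$.

The term $u_QZ$ has the form $\sum_iq_iZ_{\alpha_i,\beta_i}$ with $q_i\ge0$.
Indeed, for odd $F_n$ we have $Z_{-\alpha,-\beta}=-Z_{\alpha,\beta}$, and for even
$F_n$ we have $u_Q\ge0$. We may therefore apply Lemma~\ref{L:two} to
\eqref{zlim}, with the source terms
\[
 h_k+u\Psi_k+\tilde a_kg'\wto h+u\theta+\tilde ag'.
\]
Since $\zeta(\dd_k)\to\zeta(\dd)$, for large $k$ we obtain a bounded $u_k$ such
that $(u+u_k,g')$ is successful for $(\dd_k,\tilde a_k)$ with the actuator
$\Psi_k$. This contradiction proves the claim. \qed

\begin{corollary}\label{C:target}
Consider a task with a fixed target $\zeta\in C_c^\infty(\Omega)$ and with
$\DD=\DD_\Gamma^+$, or with $\DD=\DD_\Gamma^-$ and $F_n$ odd. Then every nonempty
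open subset of $\PP$ contains a function which solves the task.
\end{corollary}

\begin{proof}
The open set contains some $\Psi$ with a positive lower bound. Given a datum, let
$y\coloneqq(1-\frac tT)\yl+\frac tT\zeta$. Then $y(0)=y_0$, $y(T)=\zeta$, and
$e\coloneqq\dot y+Ly-f(y)-h$ is bounded. Thus $y$ solves \eqref{ext} with $u=-K$
and $g=(e+K\Psi)/\tilde a$, for any constant $K$. If $F_n$ is even, then $g\ge0$
for large $K$. Proposition~\ref{P:key} now applies.
\end{proof}

\subsection{Proof of Theorem~\ref{T:one}}\label{sS:proofone}
We show that each task in the theorem is solved by an open dense subset of $\BB$.
Openness is given by Lemma~\ref{L:rob}, so only density remains.

(i) The target $\zeta(\dd)=\yl(T)$ is continuous by Lemma~\ref{L:cont}. We use
induction on $n$. For $n=0$, every $\Psi$ solves the task with $u=0$. Suppose that
$\Psi$ solves the task for the nonlinearity $\sum_{j<n}\hat a_jF_j$. Each of the
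corresponding trajectories $y$ solves \eqref{ext}, for the full nonlinearity, with
$g=-F_n(y)$. Hence $\Psi$ solves the full task with auxiliary inputs, and density
follows from Proposition~\ref{P:key}.

(ii) This is Corollary~\ref{C:target}.

(iii) Here $T=2$, $\zeta=0$, $\e=R_0$, and $y_0$ ranges over a ball of arbitrary
radius $R$. We show that every $\Psi\in\BB$ with $\Psi\ge\eta$, for some $\eta>0$,
solves this task. Such functions are dense. There is $C_1=C_1(\Gamma)>0$ with
\[
 f(\xi)-a\xi\ge(2\Gamma)^{-1}|\xi|^r-C_1\qquad\text{for all }\xi\in\R.
\]
On $[0,1]$ take $u=-K$, where $K\eta\ge R+|f(\xi)-a\xi|$ for all $|\xi|\le R$.
Then $R(1-t)$ is a supersolution. The constant $-B$ is a subsolution if $B\ge R$
and $B^r\ge2\Gamma(C_1+K)$. Hence $y$ exists on $[0,1]$, and $-B\le y(1)\le0$.

On $[1,2]$ take $u=0$. By comparison, $-w\le y\le0$, where
\[
 \dot w=C_1-(2\Gamma)^{-1}w^r,\qquad w(1)=B.
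\]
Since $r>1$, we have $w(2)<R_0$ for a constant $R_0(\Gamma)$ independent of $B$.

To finish, restrict $T,\e,\Gamma,R$ to rational values. Restrict $\zeta$ in (ii)
to a countable subset of $C_c^\infty(\Omega)$ which is dense in it for the uniform
norm. Let $\UU$ consist of the sets whose indicator functions solve all these
countably many tasks. The sets
$\{\Psi\in\BB\mid\int_\Omega\Psi(1-\Psi)<\frac1k\}$ are open, by weak lower
semicontinuity of the $L^2$ norm, and dense, by Lemma~\ref{L:mix}. Their
intersection consists of the indicator functions. By Baire's theorem,
$\{1_\omega\mid\omega\in\UU\}$ is a dense $G_\delta$ in $\BB$. Among indicator
functions, weak-$*$ convergence is equivalent to convergence in $L^1$. So $\UU$ is
a dense $G_\delta$ for the distance $|\omega\triangle\omega'|$.

The uniform bounds follow from Lemma~\ref{L:rob}. For irrational $T$, we steer up
to a slightly smaller rational time with a smaller tolerance, and then set $u=0$.
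The error on the remaining short interval is controlled by \eqref{max}, applied
to $y-\yl$ or to $y-\zeta$. \qed

\section{Global stabilization}\label{S:global}

\subsection{Proof of Theorem~\ref{T:main}}
Part (iii) follows from Lemma~\ref{L:loc}(a). For (i) and (ii), let $M=\Ml$, and
let $\Psi_1,\dots,\Psi_M$ be indicator functions stabilizing the linearization.
Take $\|\cdot\|_*$, $\rho$, and $\mu$ from Lemma~\ref{L:loc}(b). If $F_n$ is even,
we may assume that $\hat a_n\ge c$, by changing $(y,u)$ into $(-y,-u)$. Let
$\Gamma_0\ge1$ bound the coefficients, and also $c^{-1}$ in the second case of
Assumption~\ref{A:f}. All time shifts of the coefficients obey the same bounds.
Hence the results of Section~\ref{S:one} apply uniformly in the initial time.

\emph{Choice of the sets.} If $F_n$ is odd, let $\Psi_i'\coloneqq\Psi_i$ for all
$i$. If $F_n$ is even, consider the task $\mathcal T$ given by
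\[
 T=1,\qquad \zeta=0,\qquad \e=\rho,\qquad
 \DD=\DD^+_{\max\{\Gamma_0,R_0(\Gamma_0)\}}.
\]
By Corollary~\ref{C:target}, it is solved by a bounded $\Psi_1'\ge0$ with
$\|\Psi_1'-\Psi_1\|_*<1$. We keep $\Psi_i'\coloneqq\Psi_i$ for $i\ge2$.

Fix $\kappa>0$ with $\kappa\sum_i\Psi_i'\le1$ and
$\kappa\sum_i\int_\Omega\Psi_i'<\delta$. We look for disjoint sets such that
\begin{equation}\label{cond}
 \sum_i|\omega_i|<\delta,\qquad
 \max_i\|\kappa^{-1}1_{\omega_i}-\Psi_i\|_*<1,\qquad
 \kappa^{-1}1_{\omega_1}\text{ solves }\mathcal T\text{ if $F_n$ is even}.
\end{equation}
These conditions are open under weak-$*$ convergence, and they hold with
$\kappa\Psi_i'$ in place of $1_{\omega_i}$. Thus Lemma~\ref{L:mix} gives disjoint
sets satisfying \eqref{cond}. We replace $\omega_1$ by a sufficiently close member
of $\UU$, and remove this new set from $\omega_2,\dots,\omega_M$. Then
\eqref{cond} still holds, and $\omega_1\in\UU$. Multiplying the actuators by a
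constant only rescales the controls. By Lemma~\ref{L:loc}(b), the family
$(1_{\omega_i})$ therefore stabilizes the linearization, and it stabilizes
\eqref{sys} in the ball of radius $\rho$, with rate $\mu$.

\emph{Large initial states.} Let $\rho<|y_0|_\infty\le R$. We steer $y_0$ into the
ball of radius $\rho$ as follows.
\begin{itemize}
\item Suppose that all the $F_j$ are odd. Let $h=\sum_iu_i1_{\omega_i}$ be a
stabilizing input for the linearization. Then $|h|_\infty\le CR$, and
$|\yl(s+T_R)|_\infty\le\rho/2$ for some $T_R$ independent of $s$ and $y_0$. We add
to $u_1$ the control given by Theorem~\ref{T:one}(i), with $\e=\rho/2$.
\item Otherwise, if $F_n$ is odd, we use Theorem~\ref{T:one}(ii) with $T=1$,
$\zeta=0$, and $\e=\rho$.
\item If $F_n$ is even, we use Theorem~\ref{T:one}(iii) to enter the ball of
radius $R_0(\Gamma_0)$, and then the task $\mathcal T$.
\end{itemize}
In each case the duration of this phase, the state, and the control are bounded
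by a constant $B_R$ independent of $s$ and $y_0$. Afterwards we use the local
control. Since $B_R\le\rho^{-1}B_R|y_0|_\infty$, estimate \eqref{goal} holds with
the rate $\mu$ and a constant depending on $R$. This proves (i).

For a fixed $R$, the membership $\omega_1\in\UU$ was used only to solve one task.
That task can be chosen the same for all families satisfying \eqref{cond},
because the constants in Lemma~\ref{L:loc}(b) are uniform. Solving it is an open
condition. Applying Lemma~\ref{L:mix} with $p_i=1_{\omega_i}$, we obtain (ii).
\qed

\begin{remark}
If Assumption~\ref{A:f} holds and $F_n$ is odd, the proof gives more. Every family
which stabilizes the linearization and contains some $1_\omega$, $\omega\in\UU$,
stabilizes \eqref{sys} globally. Note that $\UU$ does not depend on the
coefficients $a$, $b$, $\hat a_j$.
\end{remark}

\begin{remark}
Allowing arbitrary bounded actuators saves at most one input. Indeed, suppose that
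$\Psi_1,\dots,\Psi_M$ stabilize \eqref{sys} in some ball. By Lemma~\ref{L:loc}(a),
the $M+1$ nonnegative functions $1$ and $\Psi_i+|\Psi_i|_\infty$ stabilize the
linearization. After rescaling, Lemmas~\ref{L:mix} and~\ref{L:loc}(b) allow us to
replace them by indicator functions. Hence $M\ge\Ml-1$.
\end{remark}

\subsection{Decay in the energy space}
We now obtain an estimate in the norm used in \cite{Rod}.

\begin{corollary}\label{C:V}
Let Assumption~\ref{A:f} hold, with $d\le2$, or with $d=3$ and $r_n<5$. Take the
actuators of Theorem~\ref{T:main}{\rm(i)}. For each $R>0$ there is $C_R$ such
that, for all $s\ge0$ and $y_0\in V$ with $|y_0|_V\le R$, some bounded control
gives a global strong solution with
$|y(t)|_V\le C_Re^{-\mu(t-s)}|y_0|_V$.
\end{corollary}

\begin{proof}
The Sobolev and Agmon inequalities give, as in \cite[Sect.~5]{Rod},
\[
 |f(y)|_H\le C(1+|y|_V^q)\,|y|_V^{1-\sigma}|y|_{\D(A)}^\sigma
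 \qquad\text{for some }q\ge0,\ \sigma\in[0,1).
\]
By the usual energy estimate, the free strong solution exists on an interval
$[s,s+\tau_R]$, on which
$\sup|y|_V^2+\int|y|_{\D(A)}^2\,\mathrm dt\le C_R|y_0|_V^2$. Since
$\D(A)\subset L^\infty(\Omega)$, there is a time $s'$ in this interval with
$|y(s')|_\infty\le C_R|y_0|_V$. From $s'$ on we use the control given by
Theorem~\ref{T:main}(i). Then $y$ and $h\coloneqq f(y)+\sum_iu_i1_{\omega_i}$ are
bounded in $H$ by $C_Re^{-\mu(t-s)}|y_0|_V$. Testing $\dot y+Ly=h$ with $Ay$, and
using $|y|_V^2\le C|y|_H|y|_{\D(A)}$, we find
\[
 \tfrac{\mathrm d}{\mathrm dt}|y|_V^2+(2\mu+1)|y|_V^2\le C(|y|_H^2+|h|_H^2).
\]
The estimate follows by integration.
\end{proof}

\section{Examples}\label{S:ex}

\subsection{Autonomous linear parts}
Here the coefficients $\hat a_j$ may still depend on time.

\begin{corollary}\label{C:aut}
Let $a$ and $b$ be independent of time. Let $\ell$ be the largest geometric
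multiplicity of an eigenvalue of $L$ with real part at most $\mu_0$, with $\ell=0$
if there is none. Then $\Ml=\max\{1,\ell\}$. In particular, under
Assumption~\ref{A:f}, one actuator suffices for global stabilization if $d=1$.
\end{corollary}

\begin{proof}
We use the Fattorini criterion (see \cite{BT}). It states that the linearization
is stabilized in $H$, by a bounded feedback and with some rate $\mu>\mu_0$, if no
eigenfunction of $L^*$ whose eigenvalue has real part at most $\mu_0$ is
orthogonal to all the actuators. Then \eqref{goal} follows from \eqref{max} and
\eqref{reg}. Conversely, if such an orthogonal eigenfunction $\varphi$ exists, the
control does not act on $(y,\varphi)_H$, and \eqref{goal} fails. Hence
$\Ml\ge\ell$.

Let $M=\max\{1,\ell\}$. For each of the finitely many relevant eigenspaces, with
basis $\varphi_1,\dots,\varphi_m$, consider
$\det[(\Psi_i,\varphi_k)_H]_{i,k\le m}$. This multilinear form does not vanish
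identically on complex functions, and hence it does not vanish identically on real
ones. The product of these determinants is thus a nonzero polynomial on
$L^\infty(\Omega)^M$. It is nonzero at some point of $\BB^M$, because $\BB^M$ has
interior points for the norm. By Lemma~\ref{L:mix}, it is nonzero for some family
of indicator functions. Finally, if $d=1$, then $\ell\le1$ by uniqueness for
ordinary differential equations.
\end{proof}

\subsection{Even powers. Proof of Theorem~\ref{T:neg}}
Let $F_j(\xi)=|\xi|^q$, $q>1$. We take $a=\mu_0+1$, $b=0$, and $\hat a_i=0$ for
$i\ne j$. The linearization satisfies \eqref{goal} with $u=0$, so $\Ml=1$.

Fix disjoint open balls $B_1,B_2,\dots$ in $\Omega$, and enumerate all finite
sequences of signs. For $t\in[k,k+1)$, let $\hat a_j(t,\cdot)$ be equal on $B_l$
to the $l$th sign of the $k$th sequence, for all $l$ up to the length of that
sequence. Elsewhere set $\hat a_j=1$. Choose nonzero functions
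$\chi_l\in C_c^\infty(B_l)$, $\chi_l\ge0$, and an integer $m\ge\frac{2q}{q-1}$.

Let $\Psi_1,\dots,\Psi_M\in L^\infty(\Omega)$ be arbitrary. There is a nonzero
function $\varphi=\sum_{l=1}^{M+1}c_l\chi_l^m$ orthogonal to all of them. For a
suitable $k$ we have $\hat a_j\varphi=|\varphi|$ on $[k,k+1)\times\Omega$.
Moreover, $|L\varphi|\le C|\varphi|^{1/q}$, because $m-2\ge m/q$. By the Young and
H\"older inequalities, for every control the function
$J\coloneqq\int_\Omega y\varphi$ satisfies
\[
 \dot J=\int_\Omega|y|^q|\varphi|-\int_\Omega yL\varphi
 \ge\frac12\int_\Omega|y|^q|\varphi|-C_1\ge c_1|J|^q-C_1
 \qquad\text{on }[k,k+1),
\]
as long as $y$ exists. The constants $c_1,C_1>0$ do not depend on $y_0$ or $u$.
Take $s=k$ and $y_0=K\varphi$. If $K$ is large, this inequality forces $J$ to blow
up before time $k+1$. Hence no control gives a global solution. \qed

For $q=2$, in a rectangular domain with $d\le3$, this equation belongs to the
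class stabilized semiglobally in \cite{Rod}. Thus that result cannot be made
global, uniformly in the initial time, in the whole class.

\begin{remark}\label{R:dense}
Let $f=y^2$, and suppose that $\bigcup_i\omega_i$ meets some ball in $\Omega$ in
a null set. Take $b=0$. The same computation, with $\varphi=\chi^4$ supported in
that ball, shows that large initial states blow up for every control
(cf.~\cite{FZ}). Globally stabilizing actuators must then meet every ball in a
set of positive measure. In particular, if $\delta\le|\Omega|$, the sets in
Theorem~\ref{T:main}(i) cannot in general be finite unions of boxes.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{L:cont}}
Fix $B>1+|y|_\infty+\sup_k|y_{0,k}|_\infty$, and truncate $G_k$ and $G$ at level
$B$. The truncated problems have solutions $y_k$ on $[0,T]$, which satisfy
\eqref{max} and \eqref{reg} uniformly in $k$. By the Arzel\`a--Ascoli and
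Aubin--Lions theorems, every subsequence has a further subsequence converging to
some $z$. The convergence is weak in $W((0,T),V,V')$ and, for each $\tau>0$, it is
uniform on $[\tau,T]\times\overline\Omega$ and strong in $L^2((\tau,T),V)$.

It follows that $z(0)=y_0$, and that $a_ky_k+b_k\cdot\nabla y_k$ converges weakly
in $L^2$ to $az+b\cdot\nabla z$. By the uniform Lipschitz bound,
$G_k(y_k)-G_k(z)\to0$ in $L^2$. We also have $G_k(z)\wto G(z)$. Indeed, this holds
by assumption if $z$ is replaced by a simple function, and $z$ is a uniform limit
of simple functions. Thus $z$ solves the truncated limit problem, and $z=y$ by
uniqueness. The whole sequence therefore converges.

By \eqref{max}, there is $\tau>0$ independent of $k$ such that $|y_k|\le B$ on
$[0,\tau]$. On $[\tau,T]$, the same bound holds for large $k$ by uniform
convergence. Hence the truncation is inactive for large $k$. \qed

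\end{document}
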